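# Doubly Stochastic Kernel CCA Never Stops Turning: A Bias of 1/B Can Cost an Error of 1/√B

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly stochastic algorithm of Xie, Liang and Song runs kernel Canonical Correlation Analysis (KCCA) on a data stream, with no whitening and no ridge penalty. Its authors proved a guarantee for kernel PCA and expected the same for KCCA. The KCCA update, however, uses each mini-batch twice, so with batches of size $B$ its mean is off by a term of order $1/B$. We ask what the algorithm converges to.

The natural guess, a point within $O(1/B)$ of the solution, is wrong. The bias exerts a *torque*, given by explicit fourth moments of the canonical functions. When the torque is nonzero, the algorithm has no rest point near the solution for any batch size, and the learned functions keep turning inside the canonical subspace. This motion damages the subspace itself. For canonical functions of smoothness $r$, where $r>1/2$ places them in the RKHS, the limiting subspace error is $\Theta(B^{-r})$ for $1/2<r<1$ and $\Theta(B^{-1/2})$ for every $r<1/2$. We also compute the angular velocity and show that a one-line correction removes the effect.

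## 1 Introduction

Stochastic methods for CCA face a difficulty that PCA does not have: the normalization constraint depends on the unknown distribution. Xie, Liang and Song [1] handle the constraint with a Lagrange multiplier and replace the kernel by fresh random features at each step. Their algorithm, DSGD-KCCA, stores no data and performs well on millions of points. They state a convergence theorem for kernel PCA and suggest that its proof extends to KCCA.

There is an obstacle to this extension. The multiplier is estimated from the same points that it then multiplies. The expected update therefore contains an extra term of order $1/B$, where $B$ is the mini-batch size. Such a bias is usually thought to displace the limit by a proportional amount.

In this paper, we determine what the bias does. Two features of the algorithm interact. First, the update treats all orthonormal bases of a subspace alike, so nothing restores a basis that the bias pushes sideways. Second, a kernel method learns fine detail slowly. When the basis turns, the fine detail lags behind and the learned functions leave the correct subspace. Our contributions are as follows.

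- **No limit near the solution.** We identify a skew matrix $\Theta$, the torque, that depends only on the data distribution. If $\Theta\neq0$, a fixed neighborhood of the solutions contains no possible limit, whatever the batch size. This already happens for Gaussian data and a Gaussian kernel.
- **Matching error bounds.** For Sobolev-type kernels, we find the order of the limiting subspace error of the stochastic algorithm. It is polynomially larger than the bias unless the canonical functions are very smooth.
- **Explicit rotation.** For $r>1/2$, the motion is asymptotically a steady rotation. Its angular velocity solves a linear equation in $k\times k$ matrices.

Table 1 summarizes the quantitative results. Time is measured by the sum of the step sizes.

**Table 1.** Long-run behavior of DSGD-KCCA when $\Theta\ne0$.

| Smoothness | Time to turn by a constant angle | Limiting subspace error |
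|---|---|---|
| $r<1/2$ | $\asymp B^{1/(2r)}$ | $\asymp B^{-1/2}$ |
| $1/2<r<1$ | $\asymp B$ | $\asymp B^{-r}$ |
| $r>1$ | $\asymp B$ | $O(B^{-1})$ |

## 2 Related work

Doubly stochastic gradients were introduced for convex problems in [2], and their unregularized least squares version was analyzed in [8]. Batch KCCA is consistent when its ridge penalty decays slowly enough [3]. Wang and Livescu [4] discuss the lack of unbiased mini-batch gradients for CCA and test DSGD-KCCA empirically. None of these works describes its long-run behavior.

The closest analysis is by Chen et al. [5]. They study the same matrix update in finite dimension, with *independent* samples for its two matrices, and analyze one component when the matrices commute. Other streaming methods use two time scales [6] or construct unbiased updates [7]. In contrast, we keep the shared batch and treat several components in infinite dimension. The torque needs both the shared batch and several components, and the loss in the rate needs infinite dimension.

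Tadić and Doucet [9] give upper bounds on the limiting error of biased stochastic gradient methods in finite dimension. It is classical that a symmetric, non-gradient perturbation can cause drift along a group orbit [10], and this mechanism also underlies the rotating phases in [11]. Noise-driven drift of learned representations is studied in [12]. Our drift is systematic and persists with square-summable step sizes. To our knowledge, neither its presence in CCA nor its effect on the subspace error has been observed before.

We use two established tools: the log-determinant potential of Miao and Hua [13], adapted here to CCA, and the ODE method for stochastic approximation [14]. We prove the versions that we need.

## 3 Preliminaries

### 3.1 Kernels and operators

Let $(X,Y)$ be a random pair in $\mathcal X\times\mathcal Y$. We regard a function on $\mathcal X$ together with a function on $\mathcal Y$ as one function on the disjoint union, which carries the measure $\pi=(P_X+P_Y)/2$. The norm of $L^2(\pi)$ is $\|\cdot\|$.

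A list $F$ of $k$ functions is treated as a function whose values are row vectors. The $k\times k$ matrix of inner products between two lists is $F^\top G$, and $\langle F,G\rangle=\operatorname{tr}F^\top G$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\operatorname{skew}A=(A-A^\top)/2$.

Each view has a kernel $\mathsf k(z,z')=\mathbb E_\omega[\phi_\omega(z)\phi_\omega(z')]$, with uniformly bounded features and $\mathsf k(z,z)\le1$. Define
$$
(Sf)(x)=\mathbb E[f(Y)\mid X=x],\qquad (Tf)(x)=\mathbb E[\mathsf k(x,X)f(X)],
$$
and symmetrically on $\mathcal Y$. Both operators are self-adjoint contractions on $L^2(\pi)$, and $T$ is positive and compact. We assume that $T$ is injective, as it is for Gaussian and Matérn kernels.

### 3.2 Kernel CCA

As in [3], we assume that $S$ is compact. Its nonnegative eigenvalues $1=\sigma_1\ge\sigma_2\ge\cdots$ are the canonical correlations. Its orthonormal eigenfunctions $f_1,f_2,\dots$ are the pairs of canonical functions. The algorithm does not center, so $f_1=1$.

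Fix $k\ge2$ with $\sigma_k>\sigma_{k+1}$, and put
$$
V=(f_1,\dots,f_k),\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k),\qquad \mathcal O=\{VO:O^\top O=I\}.
$$
The orbit $\mathcal O$ is the set of solutions. We measure error by $\sin\theta(V,F)$, the sine of the largest principal angle between the two spans in $L^2(\pi)$. This error does not depend on the choice of basis.

## 4 Algorithm

### 4.1 Doubly stochastic update

The algorithm maintains functions $u:\mathcal X\to\mathbb R^k$ and $v:\mathcal Y\to\mathbb R^k$.

> **Algorithm 1: step $t$ of DSGD-KCCA**
> 1. Draw $B$ independent pairs $(x_i,y_i)$ and an independent feature $\omega$.
> 2. Evaluate the rows $u_i=u(x_i)$ and $v_i=v(y_i)$.
> 3. Set $\widehat W=\frac1B\sum_i(u_i^\top v_i+v_i^\top u_i)$.
> 4. Add $\frac{\eta_t}{B}\sum_i\phi_\omega(x_i)\phi_\omega(\cdot)(v_i-u_i\widehat W)$ to $u$.
> 5. Add $\frac{\eta_t}{B}\sum_i\phi_\omega(y_i)\phi_\omega(\cdot)(u_i-v_i\widehat W)$ to $v$.

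For $B=1$ this is Algorithm 4 of [1]. For larger $B$, each covariance operator in their update is replaced by its batch average, as they do for kernel PCA. Averaging several features per step would change none of our arguments.

Throughout, the step sizes are deterministic and positive, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. This includes the schedules of order $1/t$ used in [1]. We write $\tau_t=\sum_{i<t}\eta_i$.

### 4.2 Expected update and its torque

Let $F$ equal $\sqrt2\,u$ on $\mathcal X$ and $\sqrt2\,v$ on $\mathcal Y$. Put $N=F^\top F$, $W=F^\top SF$ and $\epsilon=1/B$. Then $\mathbb E\widehat W=W$. Separating the $i$-th term of $\widehat W$ from the others gives
$$
\mathbb E[u_i\widehat W\mid x_i,y_i]=(1-\epsilon)u_iW+\epsilon\big(|u_i|^2v_i+(u_i\cdot v_i)u_i\big).
$$
The algorithm is therefore
$$
F_{t+1}=F_t+\eta_t\,TR(F_t)+\eta_t\xi_t,\qquad R=R_0+\epsilon K, \tag{1}
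$$
where $\xi_t$ is a martingale difference and
$$
R_0(F)=SF-FW,\qquad K(F)=FW-\tfrac12\big(|F|^2SF+(F\cdot SF)F\big).
$$
The products in the last bracket are pointwise. The intended update $R_0$ vanishes on $\mathcal O$, and $\epsilon K$ is the bias.

Since $F^\top R_0=(I-N)W$, for invertible $W$ we have
$$
F^\top RW^{-1}=I-N+\epsilon\,F^\top KW^{-1}. \tag{2}
$$
The matrix $I-N$ is symmetric. Taking skew parts gives the *torque identity*
$$
\operatorname{skew}(F^\top RW^{-1})=\epsilon\,\Theta(F),\qquad \Theta(F):=\operatorname{skew}(F^\top K(F)W^{-1}). \tag{3}
$$
Thus the intended update cannot cancel this part of the bias.

We have $\Theta(FO)=O^\top\Theta(F)O$ for orthogonal $O$. Write $\Theta=\Theta(V)$. Substituting $SV=V\Sigma$ gives
$$
\Theta_{ij}=\frac14\Big(\frac1{\sigma_i}-\frac1{\sigma_j}\Big)\sum_{l\le k}\sigma_l\,\mathbb E_\pi[f_l^2f_if_j]. \tag{4}
$$
For $k=2$ this is $\Theta_{12}=-\frac14(1-\sigma_2)\,\mathbb E_\pi[f_2^3]$. In this case the torque measures the skewness of the first nonconstant canonical function.

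## 5 Analysis

We first rule out convergence under minimal conditions, and then describe what happens instead. Complete proofs of Theorems 2 and 5 are in the appendix.

### 5.1 No limit near the solution

**Theorem 1.** *Suppose $V,F_0\in L^6(\pi)$ and $\Theta\ne0$. There is an $L^6$-neighborhood $\mathcal U$ of $\mathcal O$, independent of the kernel, the batch size and the step sizes, such that*
$$
\mathbb P(F_t\text{ converges in }L^6\text{ to a point of }\mathcal U)=0.
$$

*Proof.* The operator $S$ is a contraction on $L^6$, so $K$ is continuous from $L^6$ to $L^2$. Hence $\mathcal U=\{F: W\succ0,\ \Theta(F)\neq0\}$ is open and contains $\mathcal O$.

By Hölder's inequality, the conditional second moment of $\|\xi_t\|$ is bounded on bounded subsets of $L^6$. Stopping at the exit from such subsets shows that $\sum\eta_t\xi_t$ converges almost surely on the event that the iterates are bounded in $L^6$.

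If $F_t\to F$ in $L^6$, then (1) shows that $\sum\eta_tTR(F_t)$ converges. Since $\sum\eta_t=\infty$, we get $TR(F)=0$. Injectivity gives $R(F)=0$, and (3) gives $F\notin\mathcal U$. ∎

### 5.2 Conditions and assumptions

Let $\Pi_\lambda$ be the spectral projection of $T$ onto $(0,\lambda]$, and let $Q_j$ be the projection onto $(2^{-j-1},2^{-j}]$. We measure smoothness by
$$
\|f\|_{[r]}=\sup_{j\ge0}2^{jr}\|Q_jf\|.
$$
This is a weak form of the usual source condition $f\in\operatorname{range}T^r$. It gives $\|\Pi_\lambda f\|\le C\lambda^r\|f\|_{[r]}$. Fix $r>0$ with $r\notin\{1/2,1\}$.

**(A1) Sobolev-type kernel.** For some $r_0\in(0,r]$, we have $\operatorname{tr}T^{1-2r_0}<\infty$ and $\|f\|_\infty\le C\|f\|_{[r_0]}$. Moreover, $\|fg\|_{[s]}\le C\|f\|_{[s]}\|g\|_{[s]}$ for $s\in\{r_0,r\}$.

**(A2) Smoothness at least $r$.** $\|Sf\|_{[r]}\le C\|f\|$ for all $f$. In particular, $\|V\|_{[r]}<\infty$.

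**(A3) Smoothness exactly $r$.** If $r<1$, then $\|\Pi_\lambda V\Xi\|\ge c\lambda^r|\Xi|$ for all skew matrices $\Xi$ and all small $\lambda$.

Section 7.2 gives examples for every $r$. To state the condition on the starting point, define on $\{W\succ0\}$ the potential
$$
\Phi(F)=\tfrac12\big(\|F\|^2-k-\log\det W+\log\det\Sigma\big).
$$

**(A4) Initialization.** $\|F_0\|_{[r_0]}<\infty$, $W(F_0)\succ0$, and $\Phi(F_0)<\Phi_1:=\frac12\log(\sigma_k/\sigma_{k+1})$.

If $\sigma_{k+1}=0$, then $\Phi_1=\infty$. The positive constants $c,C,B_0$ below may depend on the distribution, the features, $k$, $r$ and $F_0$. They never depend on $B$ or on the step sizes.

### 5.3 Limiting error

Put
$$
q=\min(2r,1),\qquad \ell=B^{1/q},\qquad \beta=\max\{\tfrac12,\min(r,1)\}.
$$

**Theorem 2.** *Assume (A1)–(A4), $\Theta\ne0$ and $B\ge B_0$. With probability at least $1-C\sum_t\eta_t^2$, all of the following hold.*

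1. $\limsup_t\sin\theta(V,F_t)\le CB^{-\beta}$.
2. *If $r<1$, then $\limsup_t\sin\theta(V,F_t)\ge cB^{-\beta}$.*
3. *For all large $t$, there is $t'>t$ with $\tau_{t'}-\tau_t\le C\ell$ and $\|F_{t'}-F_t\|\ge c$.*
4. *For each $\kappa\in(0,1]$ and all large $t$, we have $\|F_{t'}-F_t\|\le C\sqrt\kappa$ whenever $0\le\tau_{t'}-\tau_t\le\kappa\ell$.*

A larger batch slows the motion, but the displacement in part 3 stays of constant size.

The exponents have a simple interpretation. If the basis turns in time $\ell$, components with kernel eigenvalue below $1/\ell$ cannot follow, and they have norm $\ell^{-r}$. For $r>1/2$ the turning time is $B$, so the error is $B^{-r}$. For $r<1/2$ the lagging components are large enough to brake the motion. The braking exactly offsets the extra roughness, and the error stays at $B^{-1/2}$.

**Proof sketch.** The rates of the kernel accumulate at zero, so the usual perturbation theory for attracting manifolds does not apply. We work instead with solutions of the mean dynamics that exist for all positive and negative times. Interpolate the iterates linearly, placing $F_t$ at time $\tau_t$.

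**Lemma 3.** *Assume (A1), (A2) and (A4). There is a compact set $\mathcal K\subset L^2(\pi)^k$ such that, for all small $\epsilon\ge0$, the following holds with probability at least $1-C\sum\eta_t^2$. Every sequence of time shifts of the interpolated path, with shifts tending to infinity, has a subsequence converging locally uniformly to a solution $F:\mathbb R\to\mathcal K$ of*
$$
\dot F=TR(F).
$$

We call these solutions *complete trajectories*. Along one, define
$$
D=\langle RW^{-1},TR\rangle,\qquad \rho=D^{1/(1+q)}.
$$
The quantity $D$ is the rate at which the kernel dissipates the potential, and $\rho$ acts as a turning rate. The main step determines its order at all times.

**Lemma 4.** *Under the assumptions of Theorem 2, every complete trajectory satisfies*
$$
c/\ell\le\rho\le C/\ell,\qquad \dot\rho\le C\rho^2-c\|\dot F\|^2\quad\text{a.e.}
$$

The lower bound on $\rho$ comes from the torque identity. The upper bound uses a Lyapunov function that combines $\Phi$ and $\rho^q$. The bias must then supply the dissipated energy, which it can do only if the trajectory moves by a constant distance. The slow components cannot cover that distance, and this gives the lower bound on the error.

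### 5.4 Angular velocity

For $r>1/2$, the canonical functions lie in the RKHS, and their Gram matrix $\Gamma=V^\top T^{-1}V$ is finite. Let $\Omega$ be the skew solution of
$$
\operatorname{skew}(\Gamma\Omega\Sigma^{-1})=\Theta. \tag{5}
$$
It exists and is unique because $\operatorname{tr}(\Omega^\top\Gamma\Omega\Sigma^{-1})>0$ for $\Omega\neq0$.

**Theorem 5.** *In the setting of Theorem 2, let $r>1/2$ and fix $L,\delta>0$. For all sufficiently large $B$, the following holds on the event of that theorem. For every large $t$, there is an orthogonal matrix $O_t$ such that*
$$
\big\|F_{t'}-V\exp\big((\tau_{t'}-\tau_t)\Omega/B\big)O_t\big\|\le\delta
\qquad\text{whenever }0\le\tau_{t'}-\tau_t\le LB.
$$

For $k=2$, the two learned functions rotate at the asymptotic angular speed
$$
\frac1B\cdot\frac{\sigma_2(1-\sigma_2)\,\big|\mathbb E_\pi f_2^3\big|}{2(\Gamma_{11}+\sigma_2\Gamma_{22})}.
$$
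Skewness drives the rotation, and the RKHS norms resist it.

**Proof sketch.** After speeding up time by $B$, complete trajectories are uniformly Lipschitz in the RKHS. Their limits lie on $\mathcal O$, where the torque identity becomes (5).

## 6 Extensions

### 6.1 Removing the torque

Following the independent sampling idea of [5, 7], one can leave pair $i$ out of its own multiplier. In Algorithm 1, replace $u_i\widehat W$ by
$$
\frac{B\,u_i\widehat W-|u_i|^2v_i-(u_i\cdot v_i)u_i}{B-1},
$$
and make the symmetric change for $v_i\widehat W$. This costs $O(k)$ extra operations per pair.

**Corollary 6.** *Assume (A1), (A2) and (A4). For every $B\ge2$, the corrected algorithm satisfies $\sin\theta(V,F_t)\to0$ with probability at least $1-C\sum\eta_t^2$.*

*Proof.* The corrected algorithm satisfies (1) with $\epsilon=0$ and with the same noise bounds. Lemma 3 applies, and Lemma 8 below shows that all its complete trajectories lie in $\mathcal O$. ∎

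### 6.2 Fixed feature pools

Suppose that features are drawn from a finite pool and that $F_0$ lies in their span. Replace $L^2(\pi)$ by this span, and project $S$ and $K$ onto it. Then $V$ is the CCA solution within the pool, and $\Theta$ is computed from (3).

All norms on the span are equivalent, so the bounds that the proofs draw from (A1) and (A2) hold with $r=2$. Under the eigengap condition, (A4) and $\Theta\neq0$, Theorems 2 and 5 therefore apply. The basis still rotates, and the error is $O(1/B)$ with a constant that depends on the pool.

## 7 Examples with analytical solution

### 7.1 Gaussian data

Let $(X,Y)$ be standard bivariate normal with correlation $\varrho\in(0,1)$. The canonical functions are the normalized Hermite polynomials $h_j$, with correlations $\varrho^j$. Since $\mathbb E[h_j^2h_2]=\sqrt2\,j$, formula (4) gives, for every $k\ge3$,
$$
\Theta_{13}=\frac{\sqrt2}{4}\,(1-\varrho^{-2})\sum_{j<k}j\varrho^j\ne0.
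$$
Theorem 1 applies with a Gaussian kernel of any bandwidth.

### 7.2 Matérn kernel

Let both views be uniform on the circle. Use the features $\sqrt2\cos(nx+b)$, where $b$ is uniform and $n\in\mathbb Z$ has probability $p_n\propto(1+n^2)^{-\nu}$. Then $T$ has eigenvalues $p_n$.

The norm $\|\cdot\|_{[s]}$ is equivalent to that of the Besov space $B^{2\nu s}_{2,\infty}$, which is an algebra of bounded functions when $2\nu s>1/2$ [15]. Given $r$, take $\nu>\max\{1,1/(4r)\}$. Condition (A1) then holds for $r_0$ slightly above $1/(4\nu)$.

Let $f$ be the unit-norm multiple of
$$
\sum_{n\ge1}n^{-2\nu r-1/2}\cos nx.
$$
Give $(X,Y)$ the density $1+\sigma f(x)f(y)$ with respect to the uniform law, where $0<\sigma<\|f\|_\infty^{-2}$. For $k=2$ we have $V=(1,f)$ and $\|\Pi_\lambda f\|\asymp\lambda^r$ for small $\lambda$. Thus (A2) and (A3) hold.

All cosine coefficients are positive, so $\mathbb Ef^3>0$ and $\Theta\ne0$. Finally, $\sigma_3=0$, so (A4) allows any finite combination of features with $W(F_0)\succ0$. Every row of Table 1 therefore occurs.

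## 8 Conclusions

Sharing a mini-batch between the multiplier and the update gives DSGD-KCCA a torque. The torque prevents convergence and can turn a bias of $1/B$ into a subspace error of $1/\sqrt B$. Leaving each pair out of its own multiplier removes both effects.

These are long-run statements, and they do not contradict the finite runs reported in [1]. Our rates assume a large batch and a Sobolev-type kernel, and they omit the boundary cases $r=1/2$ and $r=1$. For $r<1/2$, we determine the time scale of the motion but do not prove that it is a steady rotation.

# Appendix

Appendix A describes the potential. Appendix B proves Lemma 3, Appendix C proves Lemma 4, and Appendix D proves Theorems 2 and 5.

## A Setting

Let $d(F)$ be the $L^2$ distance from $F$ to $\mathcal O$. Differentiating the potential gives
$$
\nabla\Phi=F-SFW^{-1}=-R_0W^{-1},\qquad F^\top\nabla\Phi=N-I.
$$

By eigenvalue interlacing, $\det W\le\det N\det\Sigma$. Hence
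$$
2\Phi\ge\operatorname{tr}N-k-\log\det N\ge0.
$$
On a sublevel set of $\Phi$, this bounds $N$ and then bounds $\det W$ from below. Since $W\preceq N$, there is $\mu>0$ with $\mu I\preceq W\preceq CI$ on that set. The derivatives of $\Phi$ up to third order are bounded on a uniform neighborhood of it.

A critical point of $\Phi$ satisfies $N=I$ and $SF=FW$, so it is an orthonormal basis of an invariant subspace of $S$. Unless this subspace is the span of $V$, one of its eigenvalues is at most $\sigma_{k+1}$, and then $\Phi\ge\Phi_1$. Thus $\mathcal O$ is both the zero set of $\Phi$ and the set of critical points below the level $\Phi_1$.

**Lemma 7.** *For $d=d(F)$ sufficiently small, the following hold.*

1. *$\Phi\asymp d^2$ and $\|R_0\|\asymp d$.*
2. *$cd-C|N-I|\le\sin\theta(V,F)\le Cd$.*
3. *Write any $\zeta\in L^2(\pi)^k$ as $F\Xi+\zeta_0$, with $\Xi$ skew and $\zeta_0$ orthogonal to all $F\Xi'$ with $\Xi'$ skew. Then*
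$$
\langle\zeta,\nabla^2\Phi\,\zeta\rangle\ge c\|\zeta_0\|^2-C\big(|N-I|+d^2\big)\|\zeta\|^2.
$$

*Proof.* For $\Delta=VA+\Delta_\perp$ with $V^\top\Delta_\perp=0$, differentiation gives
$$
\langle\Delta,\nabla^2\Phi(V)\Delta\rangle
=\tfrac12|A+A^\top|^2+\|\Delta_\perp\|^2-\operatorname{tr}(\Delta_\perp^\top S\Delta_\perp\Sigma^{-1}).
$$
The last two terms together are at least $(1-\sigma_{k+1}/\sigma_k)\|\Delta_\perp\|^2$. So the Hessian is coercive on the normal space of $\mathcal O$. Taylor expansion at the nearest point of $\mathcal O$ proves part 1.

For part 2, write $F=VA+F_\perp$. Since $N$ is close to $I$, we have $\sin\theta\asymp\|F_\perp\|\le d$. The polar decomposition gives
$$
\min_O|A-O|\le|A^\top A-I|\le|N-I|+\|F_\perp\|^2.
$$
Hence $d\le2\|F_\perp\|+|N-I|$.

For part 3, differentiate the identity $\nabla\Phi(Fe^{s\Xi})=\nabla\Phi(F)e^{s\Xi}$ to get $\nabla^2\Phi[F\Xi]=(\nabla\Phi)\Xi$. By continuity, the Hessian remains coercive on the orthogonal complement of $\{F\Xi'\}$. Therefore
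$$
\langle\zeta,\nabla^2\Phi\,\zeta\rangle\ge-|N-I||\Xi|^2-Cd|\Xi|\|\zeta_0\|+c\|\zeta_0\|^2.
$$
Young's inequality and $|\Xi|\le C\|\zeta\|$ finish the proof. ∎

We will use three further facts.

**Lipschitz bounds.** By (A1) and (A2), the map $K$ is bounded and Lipschitz in $\|\cdot\|_{[s]}$ on balls of that norm, for $s\in\{r_0,r\}$. It is also Lipschitz in $L^2$ on uniformly bounded sets of functions, because $S$ is a contraction on both $L^2$ and $L^\infty$.

**Backward principle.** Let $\Psi:\mathbb R\to\mathbb R$ be bounded and locally Lipschitz. Suppose that $\dot\Psi\le-c<0$ almost everywhere on $\{\Psi>h\}$. Then $\Psi\le h$ everywhere, since otherwise $\Psi$ would grow without bound backward in time.

**Block estimate.** Let $W(\tau)$ be continuous with $\mu I\preceq W(\tau)\preceq CI$. On the range of $Q_j$, the self-adjoint map $y\mapsto TyW$ is bounded below by $\mu2^{-j-1}$. So for bounded continuous $h$, the equation $\dot y=-TyW+Q_jh$ has exactly one solution that is bounded on $\mathbb R$. By variation of constants, it satisfies
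$$
\sup_\tau\|y\|\le\frac{2^{j+1}}{\mu}\sup_\tau\|Q_jh\|. \tag{6}
$$

## B Doubly Stochastic Update

**Proof of Lemma 3.** Choose $\Phi(F_0)<a_0<a<\Phi_1$, and let
$$
\mathcal K=\{F:W\succ0,\ \Phi(F)\le a,\ \|F\|_{[r_0]}\le A\},
$$
where $A$ is fixed below. This set is compact in $L^2$, since each $Q_j$ has finite rank. The continuous function
$$
\langle\nabla\Phi,TR_0\rangle=-\langle R_0W^{-1},TR_0\rangle
$$
is strictly negative on $\mathcal K\setminus\mathcal O$. Hence, for every $h>0$, there is $c_h>0$ such that for all small $\epsilon$,
$$
\langle\nabla\Phi,TR\rangle\le-c_h\qquad\text{on }\mathcal K\cap\{\Phi\ge h\}. \tag{7}
$$

*The noise.* While $F_t\in\mathcal K$, its values are uniformly bounded. On each view, the increment is then $\eta_t\phi_\omega$ times a bounded vector. In particular, $\|F_{t+1}-F_t\|\le C\eta_t$.

The second moment operator of $\phi_\omega$ on each view is the corresponding block of $T$. Therefore
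$$
\mathbb E\big[\|T^{-r_0}\xi_t\|^2\mid F_0,\dots,F_t\big]\le C\operatorname{tr}T^{1-2r_0}\le C.
$$
Consider the martingales
$$
E_t=\sum_{i<t}\eta_i\xi_i,\qquad m_t=\sum_{i<t}\eta_i\langle\nabla\Phi(F_i),\xi_i\rangle,
$$
stopped at the first exit from $\mathcal K$. Both converge almost surely. Since $\|f\|_{[r_0]}\le\|T^{-r_0}f\|$, Doob's inequality shows that with probability at least $1-C\sum\eta_t^2$,
$$
\sup_t\|E_t\|_{[r_0]}\le1,\qquad \sup_t|m_t|\le(a-a_0)/4.
$$
Work on this event. We may assume that $\sum\eta_t^2$ is small, since otherwise the claim is vacuous for large $C$.

*The smoothness norm stays bounded.* Up to and including the exit step, $G_t=F_t-E_t$ satisfies
$$
G_{t+1}=G_t+\eta_tT(g_t-G_tW_t),\qquad g_t=SF_t-E_tW_t+\epsilon K(F_t).
$$
We have $\|g_t\|_{[r_0]}\le C_0+C_A\epsilon$, where $C_0$ does not depend on $A$. On each block,
$$
\|Q_jG_{t+1}\|\le(1-\eta_t\mu2^{-j-1})\|Q_jG_t\|+\eta_t2^{-j}\|Q_jg_t\|.
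$$
Set $A=1+\max\{\|F_0\|_{[r_0]},\,2(C_0+1)/\mu\}$, and take $\epsilon\le1/C_A$. Induction gives $\|G_{t+1}\|_{[r_0]}\le A-1$, so $\|F_{t+1}\|_{[r_0]}\le A$.

*The potential stays bounded.* Taylor expansion gives
$$
\Phi(F_{t+1})\le\Phi(F_t)+\eta_t\langle\nabla\Phi,TR\rangle(F_t)+m_{t+1}-m_t+C\eta_t^2.
$$
Sum from the last time at which $\Phi<a_0$, and use (7) with $h=a_0$. The potential never exceeds
$$
a_0+C\max_t\eta_t+(a-a_0)/2+C\sum_t\eta_t^2<a.
$$
Thus the iterates never leave $\mathcal K$.

*Passage to the limit.* The interpolated path is Lipschitz and lies in the closed convex hull of $\mathcal K$, which is compact. By Arzelà–Ascoli, its shifts have locally uniformly convergent subsequences. The limits take values in $\mathcal K$ because $\eta_t\to0$.

Now sum (1) over a time interval of fixed length. The noise contribution tends to zero because $E_t$ converges, and $TR$ is uniformly continuous on $\mathcal K$. Each limit therefore satisfies the integral form of $\dot F=TR(F)$. ∎

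## C Complete Trajectories

### C.1 Localization and regularity

**Lemma 8.** *Assume (A1), (A2) and (A4). For every $d_0>0$ and all sufficiently small $\epsilon\ge0$, every complete trajectory satisfies $d(F)\le d_0$ at all times. Moreover, for all small $\epsilon$,*
$$
\|F\|_{[r]}+\|R_0\|_{[r]}+\|K\|_{[r]}\le C.
$$

*Proof.* By (7) and the backward principle, $\Phi\le h$ for any given $h>0$ once $\epsilon$ is small. Since $\mathcal K$ is compact and $\Phi$ vanishes only on $\mathcal O$, this proves the first claim.

For the second claim, keep the paths $W(\tau)$ and $SF(\tau)$ fixed. Let $\mathcal Lg$ denote the bounded solution of $\dot G=T(g-GW)$, constructed block by block. By (6), for $s\in\{r_0,r\}$,
$$
\sup_\tau\|\mathcal Lg\|_{[s]}\le(2/\mu)\sup_\tau\|g\|_{[s]}.
$$
The trajectory $F$ is a fixed point of
$$
G\longmapsto\mathcal L\big(SF+\epsilon K(G)\big).
$$
By (A2), we can choose a constant $A'\ge A$, independent of the trajectory, that exceeds $1+(2/\mu)\sup_\tau\|SF\|_{[r]}$.

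For small $\epsilon$ and either value of $s$, this map is a contraction on the complete metric space of $L^2$-continuous paths with $\sup_\tau\|G\|_{[s]}\le A'$. The space for $s=r$ is contained in the space for $s=r_0$, so the two fixed points coincide. Hence $\|F\|_{[r]}\le A'$. The other bounds follow from (A1) and (A2). ∎

### C.2 The turning rate

**Proof of Lemma 4.** Write $\zeta=\dot F=TR$ and $b(F)=K(F)W^{-1}$. The map $b$ is bounded and Lipschitz in $L^2$ on $\mathcal K$. Note that $D\asymp\|T^{1/2}R\|^2$. By Lemma 8, both $d$ and $\rho$ are uniformly as small as we wish when $\epsilon$ is small.

*Step 1: the torque bounds $\rho$ from below.* Lemma 8 and the definition of $D$ give
$$
\|Q_jF\|\le C2^{-jr},\qquad \|Q_jR\|\le C\min\{2^{-jr},\,2^{j/2}\rho^{(1+q)/2}\}.
$$
Splitting the sum over $j$ at $2^{-j}=\rho$ gives $\|R\|^2\le C\rho^q$.

Next, $|F^\top R|\le\sum_j\|Q_jF\|\|Q_jR\|$. For $r<1/2$, the same split bounds this by $C\rho^{2r}$. For $r>1/2$, the second term in the minimum bounds it by $C\rho$. In both cases,
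$$
|F^\top R|\le C\rho^q.
$$
Since $d$ is small, $|\Theta(F)|\ge|\Theta|/2$. We now use (3), then (2), and then $d\le C(\|R\|+\epsilon)$ from Lemma 7. These give, in turn,
$$
\epsilon\le C\rho^q,\qquad |N-I|\le C\rho^q,\qquad d^2\le C\rho^q. \tag{8}
$$
The first inequality is $\rho\ge c/\ell$.

*Step 2: roughness limits the speed along the orbit.* Write $\zeta=F\Xi+\zeta_0$ as in Lemma 7. We claim that for every $\kappa>0$ and all small $\epsilon$,
$$
\|\zeta\|\le C_\kappa\rho+\kappa\rho^{-q/2}\|\zeta_0\|. \tag{9}
$$
If $r>1/2$, this follows from $\|\zeta\|\le C\sqrt D=C\rho$.

If $r<1/2$, take $\lambda=L\rho$ with $L$ a large constant. Apply (A3) at the nearest point of $\mathcal O$. Since $d\le C\rho^r$ by (8),
$$
\|\Pi_\lambda F\Xi\|\ge(c\lambda^r-d)|\Xi|\ge\tfrac c2\lambda^r|\Xi|.
$$
On the other hand, $\|\Pi_\lambda\zeta\|\le\sqrt\lambda\,\|T^{1/2}R\|\le C\sqrt{\lambda D}$. Therefore
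$$
|\Xi|\le CL^{1/2-r}\rho+CL^{-r}\rho^{-r}\|\zeta_0\|.
$$
Since $\|\zeta\|\le C|\Xi|+\|\zeta_0\|$, we obtain (9) by first taking $L$ large and then taking $\epsilon$ small.

*Step 3: the differential inequality.* Put $Z=RW^{-1}=-\nabla\Phi+\epsilon b$, so that $D=\langle Z,TZW\rangle$. The path $b(F(\tau))$ is Lipschitz, with derivative of norm at most $C\|\zeta\|$ almost everywhere. Also $|\dot W|\le C\|\zeta\|$. Hence, almost everywhere,
$$
\dot D=2\langle\dot Z,\zeta\rangle+\langle Z,TZ\dot W\rangle
\le-2\langle\zeta,\nabla^2\Phi\,\zeta\rangle+C\epsilon\|\zeta\|^2+CD\|\zeta\|.
$$
Apply Lemma 7(3), the bounds (8), and $D\|\zeta\|\le\rho^q(\rho^2+\|\zeta\|^2)$. This gives
$$
\dot D+\rho^q\|\zeta\|^2\le-c\|\zeta_0\|^2+C\rho^q\|\zeta\|^2+C\rho^{2+q}.
$$
By (9) with a sufficiently small fixed $\kappa$, the right side is at most $C\rho^{2+q}$. Since $\dot D=(1+q)\rho^q\dot\rho$,
$$
\dot\rho\le C\rho^2-c\|\zeta\|^2. \tag{10}
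$$

*Step 4: energy balance bounds $\rho$ from above.* We have
$$
\dot\Phi=-D+\epsilon\langle b,\zeta\rangle. \tag{11}
$$
Let $\Psi=\Phi+\alpha\rho^q$, where $\alpha>0$ is a small constant. By (8) and Lemma 7(1), $\Psi\asymp\rho^q$. By (10) and (11),
$$
\dot\Psi\le-\tfrac12\rho^{1+q}+C\epsilon\|\zeta\|-c\alpha\rho^{q-1}\|\zeta\|^2
\le-\tfrac12\rho^{1+q}+C\epsilon^2\rho^{1-q}.
$$
If $\Psi>C_1\epsilon$ for a large constant $C_1$, the right side is at most $-\frac14\rho^{1+q}\le-c\ell^{-1-q}$. The backward principle gives $\Psi\le C_1\epsilon$. Thus $\rho\le C/\ell$. ∎

## D Proofs of the Main Theorems

We prove each statement uniformly over complete trajectories. It then holds for the iterates on the event of Lemma 3, after relaxing the constants. Indeed, a failure along times tending to infinity would pass to a limiting complete trajectory. For the lower bound on the error, note that every point of a limiting trajectory is a limit point of the iterates.

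Lemma 4 and (8) give
$$
d^2+|N-I|\le C\epsilon,\qquad D\asymp\epsilon/\ell,\qquad
\int_\tau^{\tau+\ell}\|\dot F\|^2\le C/\ell. \tag{12}
$$
The last bound follows by integrating (10).

### D.1 Proof of Theorem 2

*Part 1.* For $r<1/2$, use (12) and Lemma 7(2).

For $r>1/2$, we have $\|\dot F\|\le C\sqrt D\le C\epsilon$. Differentiating $R_0=SF-FW$ gives
$$
\dot R_0=-TR_0W+h,\qquad h=S\dot F-F\dot W-\epsilon TKW.
$$
By (A2) and Lemma 8, $\|h\|_{[r]}\le C\epsilon$. The block estimate (6) and Lemma 8 then yield
$$
\|Q_jR_0\|\le C2^{-jr}\min\{1,\epsilon2^j\}.
$$
Summing squares gives $\|R_0\|\le C\epsilon^{\min(r,1)}$, since $r\neq1$. Lemma 7 finishes this part.

*Part 4.* Apply Cauchy–Schwarz to the last bound in (12).

*Part 3.* Fix $\tau$ and an integer $L\ge1$, and let
$$
M=\max_{\tau\le s\le\tau+L\ell}\|F(s)-F(\tau)\|.
$$
By (12), the path has length at most $CL$ on this interval. Write $b(F(s))$ as $b(F(\tau))$ plus a remainder of norm at most $CM$. Then
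$$
\Big|\int_\tau^{\tau+L\ell}\langle b,\dot F\rangle\,ds\Big|\le CM+CLM.
$$
Integrating (11) and using $0\le\Phi\le C\epsilon$ gives
$$
cL\epsilon\le C\epsilon+C\epsilon(1+L)M.
$$
For a large fixed $L$, this forces $M\ge c$.

*Part 2.* Fix a small constant $c_1>0$. By part 3 and continuity, there is $\tau'\in[\tau,\tau+L\ell]$ with $\|F(\tau')-F(\tau)\|=c_1$. Let $VO$ and $VO'$ be the nearest points of $\mathcal O$ at these two times.

For small $\epsilon$, we have $c_1/2\le|O'-O|\le2c_1$. Thus $O'O^\top-I=\Xi+O(c_1^2)$, where $\Xi$ is skew and $|\Xi|\ge c_1/3$. By (A2) and (A3), if $c_1$ is small enough, then for all small $\lambda$,
$$
\|\Pi_\lambda V(O'-O)\|\ge c_2\lambda^r.
$$
But $\|\Pi_\lambda\dot F\|\le\lambda\|\Pi_\lambda R\|\le C\lambda^{1+r}$, so
$$
\|\Pi_\lambda(F(\tau')-F(\tau))\|\le CL\ell\lambda^{1+r}.
$$
Take $\lambda=c_3/\ell$, with $c_3$ small enough that this is at most $c_2\lambda^r/2$. The triangle inequality gives
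$$
d(F(\tau))+d(F(\tau'))\ge c\ell^{-r}=c\epsilon^\beta.
$$
Finally, $|N-I|\le C\epsilon$ and $\beta<1$. By Lemma 7(2), $\sin\theta\ge c\epsilon^\beta$ at one of the two times. ∎

### D.2 Proof of Theorem 5

Let $\mathcal H$ be the space of lists with finite norm $\|T^{-1/2}F\|$. Take any complete trajectories $F^{(n)}$ with parameters $\epsilon_n\to0$, and put $G_n(s)=F^{(n)}(s/\epsilon_n)$.

Since $r>1/2$, Lemma 8 places all values of the $G_n$ in one compact subset of $\mathcal H$. By Lemma 4,
$$
\|T^{-1/2}G_n'\|=\epsilon_n^{-1}\|T^{1/2}R\|\le C.
$$
Along a subsequence, $G_n$ therefore converges locally uniformly in $\mathcal H$, and its derivative converges weakly in $L^2_{\rm loc}(\mathbb R;\mathcal H)$. By (12), the limit is $VO(s)$ for a Lipschitz path of orthogonal matrices.

The torque identity (3) reads
$$
\operatorname{skew}\Big((T^{-1/2}G_n)^\top(T^{-1/2}G_n')\,W(G_n)^{-1}\Big)=\Theta(G_n).
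$$
Every factor other than $T^{-1/2}G_n'$ converges locally uniformly, so we may pass to the limit. Since $W(VO)=O^\top\Sigma O$, we obtain, almost everywhere,
$$
\operatorname{skew}\big(O^\top\Gamma O'O^\top\Sigma^{-1}O\big)=O^\top\Theta O.
$$
The matrix $O'O^\top$ is skew, so uniqueness in (5) gives $O'O^\top=\Omega$. Hence $O(s)=e^{s\Omega}O(0)$.

The sequence of trajectories was arbitrary. So for all large $B$, every complete trajectory stays within $\delta/2$ of some path $Ve^{\tau\Omega/B}O$ on $0\le\tau\le LB$. Lemma 3 transfers this statement to the iterates. ∎
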